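# NONPARAMETRIC BINARY REGRESSION WITH A CORRECT PRIOR GUESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary response has success probability $f(\xi)$, where $\xi$ is uniform on $[0,1]$. The prior picks $k$ with probability $w_k$ and assigns independent success probabilities to the $2^k$ dyadic intervals. Their densities are bounded above and below, and their means are the averages of a guess $g$. For constant $g$, Diaconis and Freedman showed that the posterior is consistent at $f=g$ if $w_k$ decreases at a fast enough geometric rate. We show that no geometric rate suffices unless $g$ is a dyadic step function. For every other $g$ we find the critical size of $\log(1/w_k)$, with its constant, among weights satisfying $\log(1/w_k)=O(2^k)$. For a nonconstant $C^1$ guess it has order $2^{k/5}k^{4/5}$. Weights that serve for all continuous guesses must be as small as $\exp(-c2^k)$. With geometric weights, a prior on $g$ can spread the inconsistency to every nonconstant $C^1$ function with values in a given compact subinterval of $(0,1)$.

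## 1. Introduction

This paper asks what a hierarchical Bayes procedure does when its prior guess at a regression function happens to be right. The data at stage $n$ are pairs $(\xi_1,\eta_1),\dots,(\xi_n,\eta_n)$ with binary $\eta_i$. We assume throughout:

(1.1) The pairs are iid, $\xi_i$ is uniform on $[0,1]$, and $P_f\{\eta_i=1\mid \xi_i\}=f(\xi_i)$, where $f$ is measurable.

Let $C_k$ be the set of dyadic intervals, or *cells*, of length $2^{-k}$. Let $f_k$ be the step function obtained by averaging $f$ over these cells. Call $f$

- *dyadic* if $f=f_k$ a.e. for some $k$;
- *interior* if it is bounded away from 0 and 1;
- *smooth* if it is interior, nonconstant, and continuously differentiable on $[0,1]$.

The priors are built as in Diaconis and Freedman [5]. Fix $0<b\le B<\infty$, and let $\Gamma$ be the class of densities on $[0,1]$ lying between $b$ and $B$. "Theory $k$" is a prior $\pi_k$ under which the regression function has a constant value $\theta_s$ on each $s\in C_k$. The $\theta_s$ are independent, with densities $\gamma_s\in\Gamma$. The full prior is

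$$\pi=\sum_{k\ge0}w_k\pi_k,\qquad \sum_k w_k=1,\qquad w_k>0\text{ for infinitely many }k. \tag{1.2}$$

Put $a_k=\log(1/w_k)$. Let $m_k$ be the step function whose value on $s\in C_k$ is the mean of $\gamma_s$. Say that $\pi$ is *centered at* $g$ if $m_k=g_k$ for all $k$. Such a $g$ is necessarily interior. Conversely, every interior $g$ can be used: take densities proportional to $e^{u\theta}$, with $u$ in a bounded interval.

Write $\tilde\pi_n$ for the posterior, $\|\cdot\|$ for the $L_2$-norm, and $U(f,r)=\{h:\|h-f\|<r\}$. The prior is *consistent* at $f$ if $\tilde\pi_n\{U(f,r)\}\to1$ a.s. for every $r>0$. It *fails* at $f$ if $\tilde\pi_n\{U(f,r)\}\to0$ a.s. for some $r>0$. We also use both terms along subsequences of $n$, which are always nonrandom.

Apart from finitely many theories, the priors of [5] are those centered at a dyadic $g$. They are consistent at every $f\ne g$. At $f=g$ the weights decide: if $g$ is constant and $w_0>0$, the critical rate for $\sum_{j\ge k}w_j$ is $2^{-k/4}$. Diaconis and Freedman note that the first result does not need $g$ to be dyadic. They caution that the second depends on the nature of $g$ and on the speed at which the prior means approach it. We determine both effects.

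Let $K(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$, and put

$$\Delta_j=\int K(f,f_j),\qquad e_k=\int K(f_k,m_k),\qquad R_j(t)=2^{j-1}\log(1+t/2^j).$$

For $s\in C_k$, consider two responses in $s$. Let $K_2(s)$ be the relative entropy of their true law with respect to their $\pi_k$-predictive law. Put $\kappa_k=2^{-k-1}\sum_sK_2(s)$; these numbers are bounded away from 0 and $\infty$. Finally, define

$$L_k(t)=\min_{0\le j\le k}\,[\,t(\Delta_j-\Delta_k)+R_j(t)\,], \tag{1.3}$$

$$\Psi_k=\max_{t\ge0}\,[\,L_k(t)-\kappa_kt^2/2^k\,]. \tag{1.4}$$

For constant $f=g$, this gives $\Psi_k\sim\frac14k\log2$, the rate found in [5]. Our first theorem says that the same formula governs every nondyadic guess, and that it then never gives a geometric rate.

**(1.5) THEOREM.** *Suppose $\pi$ is centered at $g$, $g$ is not dyadic, and $f=g$. Then $\Psi_k/k\to\infty$ and $\Psi_k/2^k\to0$. Furthermore:*

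(a) *If $\liminf a_k/\Psi_k>1$ and $a_k=O(2^k)$, then $\pi$ is consistent at $f$.*

(b) *If $\liminf a_k/\Psi_k<1$, then $\pi$ fails at $f$ along a subsequence.*

(c) *If $a_k=O(k)$, then $\pi$ fails at $f$.*

For example, $\Psi_k$ has order $2^{k/3}k^{2/3}$ if $g$ is a step function with a single jump at $1/3$, and order $2^{k/5}k^{4/5}$ if $g$ is smooth; see (5.4). In the smooth case the constants can be computed, and there are three phases. Case (ii) below says how slowly the prior means must converge if geometric weights are to be kept.

**(1.6) THEOREM.** *Let $f$ be smooth, let $A=\frac1{24}\int f'^2/[f(1-f)]$, and let $\tau>0$. Assume* (i) *or* (ii).

(i) *$\pi$ is centered at $f$, $\kappa_k\to\kappa$, and $a_k\sim\tau2^{k/5}k^{4/5}$. In this case put*

$$\tau_2=\frac7{36}\Big(\frac{35(\log2)^4A^2}{\kappa}\Big)^{1/5},\qquad \tau_1=\vartheta\tau_2,$$

*where $\vartheta\approx0.859$ is the absolute constant in* (5.3).

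(ii) *$a_k\sim ak$ with $a>0$, and $e_k\sim\tau(\log k)^2/k^2$. In this case put*

$$\tau_1=A/a^2,\qquad \tau_2=\tfrac{343}{243}\,\tau_1 .$$

*If $\tau>\tau_2$, then $\pi$ is consistent at $f$. If $\tau<\tau_1$, then $\pi$ fails at $f$. If $\tau_1<\tau<\tau_2$, then $\pi$ is consistent along one subsequence and fails along another.*

The condition $\kappa_k\to\kappa$ holds for the exponential densities mentioned above. The next theorem shows that neither of the two general bounds on $\Psi_k$ can be improved.

**(1.7) THEOREM.** *Fix the weights.*

(a) *If $\liminf a_k/2^k>0$, then $\pi$ is consistent at every interior $f$.*

(b) *If $\liminf a_k/2^k=0$, there is a continuous interior $g$ such that every prior with these weights, centered at $g$, fails at $g$ along a subsequence.*

(c) *If $a_k/k\to\infty$ and $a_k=O(2^k)$, there is a nondyadic interior $g$ such that every prior with these weights, centered at $g$, is consistent at $g$.*

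A single exceptional $f$ may seem harmless. However, a guess often contains unknown parameters, and then the exceptional set grows.

**(1.8) THEOREM.** *Let $\pi=\int\pi^g\,\nu(dg)$, where $\nu$ is a probability on guesses, and $\pi^g$ is centered at $g$ and measurable in $g$. Suppose the $\pi^g$ share the same $\Gamma$ and the same weights, with $a_k=O(k)$. Then $\pi$ fails at $f$ in each of the following cases:*

(a) *$f$ is interior and not dyadic, and $-\log\nu\{U(f,r)\}=O(\log(1/r))$ as $r\to0$.*

(b) *$f$ is smooth, and $-\log\nu\{U(f,r)\}=O(1/r)$ as $r\to0$.*

For instance, center at the logistic curve $1/(1+e^{-u-vx})$, with $(u,v)$ uniform on a rectangle. By (a), the posterior fails at every curve in this family with $v\ne0$. By (b), a single $\nu$ can make it fail at every smooth $f$ with values in a given compact subinterval of $(0,1)$; see (6.1).

Here is the mechanism. A theory with far more cells than subjects puts most subjects in cells of their own. It therefore predicts nearly independent responses with success probabilities $g(\xi_i)$, which is correct if $f=g$. Such a theory pays only for its prior weight and for the cells where subjects collide. Yet its posterior is nearly its prior, so a draw from it is noise around $g$. A theory with few cells pays for bias and for its parameters, a total of at least about $L_k(n)$ when compared with theory $k$. This total is $O(\log n)$ only for dyadic $g$. The results concern the posterior distribution; we do not claim that the posterior mean is inconsistent. The boundary cases in (1.5) and (1.6) are left open.

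The closest earlier work is [5] and its companion [4] on balanced designs. The competition between low and high theories, the division into zones, and the use of Poissonization come from those papers. Coram and Lalley [3] prove consistency in probability at all $f\ne1/2$ for priors with random jump points. Claim (1.7a) is a case of the general theory of Schwartz [9] and Barron, Schervish and Wasserman [2]; see also Walker [11]. The tail conditions of that theory are often far stronger than needed, as [3] emphasizes. Claim (1.7b) shows that an exponential tail on the number of cells becomes necessary once the guess is arbitrary. Linero [8] finds a related tail threshold for mixtures of Dirichlet processes, where the posterior is drawn toward a wrong guess.

The term $R_j$ is essentially the penalty of Schwarz [10], and (1.3) is a version of the index of resolvability of Barron and Cover [1]. The balance between bias and this penalty for histograms is familiar from Hall and Hannan [6].

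Section 2 derives the posterior odds between theories, and Section 3 estimates their terms. Section 4 proves a criterion that allows arbitrary prior means, and deduces (1.5). Sections 5 and 6 prove the remaining theorems.

## 2. Computing the posterior odds

From now on, $\beta\le f\le1-\beta$ with $\beta>0$. The letters $c$ and $C$ denote positive constants that may change from line to line. In the lemmas they may depend on $b,B,\beta$ and on parameters fixed in the statement. They do not depend on $j,k,n,x$, or on the choice of densities in $\Gamma$.

Let $\ell_n(h)=\prod_{i\le n}h(\xi_i)^{\eta_i}(1-h(\xi_i))^{1-\eta_i}$, and let $\varrho_{k,n}=\int\ell_n\,d\pi_k$. The posterior probability of theory $k$ is

$$\tilde\pi_n(k)=w_k\varrho_{k,n}/\varrho_n,\qquad\text{where }\varrho_n=\sum_kw_k\varrho_{k,n}.$$

Suppressing $n$, put

$$Y_k=\log\frac{\varrho_{k,n}}{\ell_n(f_k)},\qquad S_{jk}=\log\frac{\ell_n(f_k)}{\ell_n(f_j)} .$$

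For theories of positive weight,

$$\log\frac{\tilde\pi_n(k)}{\tilde\pi_n(j)}=a_j-a_k+Y_k+S_{jk}-Y_j. \tag{2.1}$$

For $s\in C_k$, let $N_s$ and $X_s$ count the subjects and the successes in $s$. Let $p_s$ and $m_s$ be the values of $f_k$ and $m_k$ on $s$. Given the counts $N_s$, the $X_s$ are independent and binomial$(N_s,p_s)$. Call this binomial mass function $P_s$, and put

$$Q_s(i)=\binom{N_s}{i}\int_0^1\theta^i(1-\theta)^{N_s-i}\gamma_s(\theta)\,d\theta .$$

Then

$$Y_k=\sum_{s\in C_k}y_s,\qquad y_s=\log\frac{Q_s(X_s)}{P_s(X_s)},\qquad \frac b{N_s+1}\le Q_s(X_s)\le\frac B{N_s+1}. \tag{2.2}$$

Define $\bar Y_k$ by replacing $Q_s(X_s)$ with its upper bound. Thus $Y_k\le\bar Y_k$, and $\bar Y_k$ does not depend on the $\gamma_s$.

Let $P^*$ refer to a sample whose size is Poisson with mean $n$. Under $P^*$, the pairs $(N_s,X_s)$, $s\in C_k$, are independent, and $N_s$ is Poisson with mean $\lambda=n/2^k$. The sample size equals $n$ with probability at least $1/(3\sqrt n)$. Hence, for any event $E$ determined by these pairs,

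$$P_f(E)\le3\sqrt n\,P^*(E). \tag{2.3}$$

## 3. Preliminary estimates

We use the inequalities $2(p-q)^2\le K(p,q)\le(p-q)^2/[q(1-q)]$ freely. They show that $\Delta_j\to0$, and that all $\Delta_j$ are positive when $f$ is not dyadic. For $j\le k$, direct calculation gives $\int K(f_k,f_j)=\Delta_j-\Delta_k$. Also, $R_j(t)$ increases with $j$, and

$$\tfrac14\min(2^j,t)\le R_j(t)\le t/2. \tag{3.1}$$

**(3.2) LEMMA.** *Suppose $f$ is not dyadic. Each $L_k$ is concave and increasing, with $L_k(0)=0$. Moreover:*

(a) $\sup_kL_k(t)=o(t)$ *as $t\to\infty$.*

(b) $L_k(t)/\log t\to\infty$ *as $\min(k,t)\to\infty$.*

(c) *If $j$ attains the minimum in* (1.3), *then $j\to\infty$ and $2^j/t\to0$ as $\min(k,t)\to\infty$.*

*Proof.* The first assertion holds for each term in (1.3), hence for their minimum. Fix $J$. Taking $j=\min(J,k)$ gives $L_k(t)\le t\Delta_J+R_J(t)$, which proves (a). For large $k$, the terms with $j<J$ are at least $t\Delta_J/2$. Those with $j\ge J$ are at least $R_J(t)\sim2^{J-1}\log t$. This proves (b), and together with (a) it shows that the minimizing $j$ tends to infinity. The rest of (c) follows from (a) and (3.1). ∎

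**(3.3) LEMMA.** *Let $Z_i$ be finitely many independent variables with $\sum_i\mathrm E\{Z_i^2e^{|Z_i|}\}\le Dx$, where $D\ge1$ and $x>0$. Then*

$$P\Big\{\Big|\sum_i(Z_i-\mathrm EZ_i)\Big|\ge x\Big\}\le2e^{-x/(2D)}.$$

*Proof.* For $|u|\le1$, we have $e^{uz}\le1+uz+\frac12u^2z^2e^{|z|}$. So the centered sum has Laplace transform at most $\exp(u^2Dx/2)$. Apply Markov's inequality with $u=\pm1/D$. ∎

**(3.4) LEMMA.** *Fix $\varepsilon>0$. If $j\le k$, $x>0$, and $x\ge n(\Delta_j-\Delta_k)$, then*

$$P_f\{|S_{jk}-n(\Delta_j-\Delta_k)|\ge\varepsilon x\}\le2e^{-cx}.$$

*Proof.* $S_{jk}$ is a sum of $n$ iid terms with mean $\Delta_j-\Delta_k$. The $i$th term has absolute value at most $|f_k(\xi_i)-f_j(\xi_i)|/\beta$. Since $2\|f_k-f_j\|^2\le\Delta_j-\Delta_k$, (3.3) applies. ∎

**(3.5) LEMMA.** *For all $j$, $n$ and $x>0$:*

(a) $Y_j\ge-R_j(n)-C2^j$, *whatever the data.*

(b) $P_f\{\bar Y_j\ge-R_j(n)+C2^j+x\}\le3\sqrt n\,e^{-x/2}$.

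*Proof.* Claim (a). Since $\beta\le p_s\le1-\beta$, the largest binomial probability is at most $C/\sqrt{N_s+1}$. By (2.2), $y_s\ge-\frac12\log(N_s+1)-C$. Sum over $s$ and use the concavity of the logarithm.

Claim (b). Write $N=N_s$ and $v_i=1+(i-Np_s)^2/(N+1)$. By Cauchy–Schwarz,

$$\Big(\sum_i\sqrt{P_s(i)}\Big)^2\le\sum_iP_s(i)v_i\cdot\sum_i\frac1{v_i}\le C\sqrt{N+1}.$$

If $\bar y_s$ is the contribution of $s$ to $\bar Y_j$, it follows that

$$\mathrm E^*\{e^{\bar y_s/2}\mid N\}=\sqrt{\frac B{N+1}}\,\sum_i\sqrt{P_s(i)}\le C(N+1)^{-1/4}.$$

With $\lambda=n/2^j$, we have $\mathrm E^*\{1/(N+1)\}=(1-e^{-\lambda})/\lambda\le2/(1+\lambda)$. Jensen's inequality now gives $\mathrm E^*e^{\bar y_s/2}\le C(1+\lambda)^{-1/4}$. By independence,

$$\mathrm E^*e^{\bar Y_j/2}\le\exp\big(\tfrac12[C2^j-R_j(n)]\big).$$

Use Markov's inequality and (2.3). ∎

The next lemma treats sparsely occupied cells. Put

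$$H_k(n)=ne_k+\kappa_kn^2/2^k .$$

**(3.6) LEMMA.** *We have $c\le K_2(s)\le C$, and hence $c\le\kappa_k\le C$. Furthermore:*

(a) *Fix $\varepsilon>0$. There is an $M$ such that, if $2^k\ge Mn$ and $x\ge H_k(n)$,*

$$P_f\{|Y_k+H_k(n)|\ge\varepsilon x\}\le6\sqrt n\,e^{-cx}.$$

(b) *Fix $M>1$. If $n/M\le2^k\le Mn$, then $P_f\{Y_k\ge-cn\}\le6\sqrt n\,e^{-cn}$.*

*Proof.* Each pattern of two responses has predictive probability at least $b/6$, so $K_2(s)\le C$. The variance $v$ of $\gamma_s$ is at least $b/12$. The variation distance between the two laws defining $K_2(s)$ is at least

$$\max\big(|m_s-p_s|,\ |m_s^2+v-p_s^2|\big)\ge v/3 .$$

Pinsker's inequality gives $K_2(s)\ge c$.

Work under $P^*$. If $N_s=0$, then $y_s=0$. If $N_s=1$, then $|y_s|\le C|m_s-p_s|$, because $b/2\le m_s\le1-b/2$. In all cases $|y_s|\le CN_s$, by (2.2) and $\beta^{N_s}\le P_s(X_s)\le1$. The quantity $-\mathrm E^*\{y_s\mid N_s\}$ is a relative entropy, so it is nonnegative. It equals $K(p_s,m_s)$ when $N_s=1$, and $K_2(s)$ when $N_s=2$. Finally,

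$$H_k(n)=\sum_s\big[\lambda K(p_s,m_s)+\tfrac12\lambda^2K_2(s)\big]\ge c\,2^k\lambda^2 .$$

For $\lambda$ in a fixed bounded range, summing over the values of $N_s$ therefore gives

$$e^{-\lambda}H_k(n)\le-\mathrm E^*Y_k\le H_k(n)+C2^k\lambda^3\le(1+C\lambda)H_k(n)$$

and

$$\sum_s\mathrm E^*\{y_s^2e^{|y_s|}\}\le C\sum_s\big[\lambda(m_s-p_s)^2+\lambda^2\big]\le CH_k(n).$$

For (a), use the range $\lambda\le1$, and choose $M$ so that $|\mathrm E^*Y_k+H_k(n)|\le\varepsilon x/2$. Apply (3.3) with deviation $\varepsilon x/2$, and then (2.3). For (b), use the range $\lambda\le M$ and the deviation $\frac12e^{-M}H_k(n)$, which is at least $cn$. ∎

**(3.7) LEMMA.** *Fix $M>1$, and let $r=b/[16B(2M+1)]$. Suppose $2^k>n/M$. Whatever the data, the posterior computed from $\pi_k$ gives $U(f,r)$ probability at most $e^{-n/(16M)}$.*

*Proof.* At least half the cells have $N_s\le2M$. In these cells the $\theta_s$ are independent a posteriori, and by (2.2) their densities are at most $B(2M+1)/b$. So each is within $2r$ of $p_s$ with probability at most $1/4$. By Hoeffding's inequality, the chance that this happens in more than half of these cells is at most $\exp(-2^k/16)$. Otherwise, at least a quarter of all cells have error $2r$ or more, and the sampled function $h$ satisfies $\|h-f\|\ge\|h-f_k\|\ge r$. ∎

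The last lemma of this section is the standard testing argument of [9] and [2].

**(3.8) LEMMA.** (a) *Almost surely, $\liminf n^{-1}\log[\varrho_n/\ell_n(f)]\ge0$.*

(b) *Fix $r>0$. For every sufficiently large $M$, the posterior probability of the event $\{2^k\le n/M,\ h\notin U(f,r)\}$ tends to 0 a.s.*

*Proof.* Claim (a). If $w_j>0$, the lower limit is at least $-\Delta_j$, by (3.5a) and the strong law. Let $j\to\infty$.

Claim (b). Put $u=r^2/4$ and take $M\ge4/u^2$. Let $J$ be the largest integer with $2^J\le n/M$. Let $E_n$ be the event that

$$\sum_{i\le n}\omega(\xi_i)\,[\eta_i-f_J(\xi_i)]\le un$$

for every $\pm1$-valued function $\omega$ that is constant on the cells of $C_J$. Hoeffding's inequality gives $P_f(E_n^c)\le2^{n/M}e^{-u^2n/2}$, which is summable.

Suppose $h$ is constant on these cells and $h\notin U(f,r)$. For large $n$,

$$\int|h-f_J|\ge\|h-f_J\|^2\ge r^2-\|f-f_J\|^2\ge2u .$$

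Taking $\omega$ to be the sign of $h-f_J$ gives $P_h(E_n)\le e^{-u^2n/2}$. Hence the integral of $1_{E_n}\ell_n(h)/\ell_n(f)$ over such $h$, with respect to $\pi$, has $P_f$-expectation at most $e^{-u^2n/2}$. By Markov's inequality and Borel–Cantelli, it is eventually below $e^{-u^2n/4}$. Now use (a). ∎

## 4. The proof of Theorem (1.5)

In this section $f$ is interior and not dyadic. To begin with, the prior means are arbitrary. Define the nonrandom ratio

$$\Lambda_n=\sup_{k:\,2^k\ge n}\ \frac{L_k(n)}{a_k+H_k(n)}. \tag{4.1}$$

**(4.2) PROPOSITION.** *Fix $\delta>0$.*

(a) *Suppose $a_k/\log k\to\infty$ and $a_k=O(2^k)$. Then $\pi$ is consistent at $f$ along any subsequence on which $\Lambda_n\le1-\delta$.*

(b) *For any weights, $\pi$ fails at $f$ along any subsequence on which $\Lambda_n\ge1+\delta$.*

There are three zones, depending on a large constant $M$.

Low zone: $2^k\le n/M$.

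Endzone: $n/M<2^k<Mn$.

High zone: $2^k\ge Mn$.

We first bound the low zone from above.

**(4.3) LEMMA.** *Fix $\varepsilon\in(0,1)$, and nonrandom $k=k(n)$ with $2^k\ge n$. There is an $M$ such that almost surely, for all large $n$ and all $j$ in the low zone,*

$$\bar Y_j-S_{jk}\le-(1-\varepsilon)L_k(n).$$

*Proof.* Put $x_j=n(\Delta_j-\Delta_k)+R_j(n)$, so that $x_j\ge L_k(n)$. Choose $M$ so that the term $C2^j$ in (3.5b) is at most $\varepsilon R_j(n)/3$ throughout the low zone. By (3.4) and (3.5b), outside an event of probability $5\sqrt n\,e^{-cx_j}$,

$$S_{jk}\ge n(\Delta_j-\Delta_k)-\varepsilon x_j/3\quad\text{and}\quad\bar Y_j\le-R_j(n)+2\varepsilon x_j/3 .$$

These inequalities give $\bar Y_j-S_{jk}\le-(1-\varepsilon)x_j$. There are $O(\log n)$ values of $j$, so by (3.2b) the exceptional probabilities are summable over $j$ and $n$. ∎

*Proof of Proposition* (4.2). In each part, $n$ is confined to the given subsequence.

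Claim (a). Fix $r>0$ and put $\varepsilon=\delta/6$. Take $M$ large enough for both (3.6a) and (3.8b). It suffices to show that the endzone and the high zone have posterior probability tending to 0.

*The endzone.* This zone contains a bounded number of theories. The ratio $\ell_n(f_k)/\ell_n(f)$ has mean 1. By (3.6b), Markov's inequality and Borel–Cantelli, almost surely

$$\varrho_{k,n}/\ell_n(f)\le n^2e^{-cn}$$

throughout the zone, for all large $n$. Now use (3.8a).

*The high zone.* Fix $k$ in this zone, and let $x=x_{k,n}=a_k+H_k(n)$. By assumption, $L_k(n)\le(1-\delta)x$. Let $j$ attain the minimum defining $L_k(n)$. By (3.2c) and $a_j=O(2^j)$, for large $n$ and uniformly in $k$,

$$a_j+C2^j\le\varepsilon R_j(n)\le\varepsilon x,$$

where $C$ is the constant in (3.5a). Insert (3.4), (3.5a) and (3.6a) into (2.1). Outside an event of probability $8\sqrt n\,e^{-cx}$,

$$\log\frac{\tilde\pi_n(k)}{\tilde\pi_n(j)}\le-x+L_k(n)+3\varepsilon x\le-\delta x/2 .$$

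Now $x_{k,n}\ge\max(a_k,L_k(n))$. By (3.2b) and $a_k/\log k\to\infty$, we have $x_{k,n}/\log(kn)\to\infty$ as $n\to\infty$, uniformly over the zone. So the exceptional probabilities are summable over $k$ and large $n$. Almost surely, the posterior probability of the zone is eventually at most $\sum_k\exp(-\delta x_{k,n}/2)$, which tends to 0.

Claim (b). There are $\varepsilon>0$, depending only on $\delta$, and $k=k(n)$ with $2^k\ge n$, such that

$$a_k+H_k(n)\le(1-3\varepsilon)L_k(n).$$

The right side is $o(n)$ by (3.2a), so $2^k/n\to\infty$. Apply (3.6a) with $x=L_k(n)$, and use (3.2b) and Borel–Cantelli. Almost surely, for large $n$,

$$Y_k\ge-H_k(n)-\varepsilon L_k(n).$$

Take $M$ from (4.3). For $j$ in the low zone,

$$\tilde\pi_n(j)\le w_j\exp(a_k-Y_k+\bar Y_j-S_{jk})\le w_j\exp(-\varepsilon L_k(n)).$$

Thus the low zone has posterior probability tending to 0. All other theories are covered by (3.7). ∎

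*Proof of Theorem* (1.5). Here $e_k=0$, so $H_k(t)=\kappa_kt^2/2^k$.

Taking $t=2^{k/2}$ in (1.4) and using (3.2b) gives $\Psi_k/k\to\infty$. Let $t_k$ attain the maximum in (1.4). Since $\Psi_k\le R_k(t_k)\le t_k/2$, we have $t_k\to\infty$. Then $H_k(t_k)\le L_k(t_k)=o(t_k)$, so

$$t_k=o(2^k)\quad\text{and}\quad\Psi_k=o(2^k). \tag{4.4}$$

By concavity, $uL_k(t)\le L_k(ut)$ for $0<u<1$.

Claim (a). Choose $u\in(0,1)$ with $\Psi_k\le u^2a_k$ for all large $k$. For such $k$,

$$uL_k(n)\le L_k(un)\le\Psi_k+u^2H_k(n)\le u^2[a_k+H_k(n)].$$

So $\Lambda_n\le u$ for large $n$. Also $a_k/k\to\infty$. Apply (4.2a).

Claim (b). Choose $u\in(0,1)$ with $a_k\le u^2\Psi_k$ for infinitely many $k$. For such $k$,

$$a_k+H_k(ut_k)\le u^2[\Psi_k+H_k(t_k)]=u^2L_k(t_k)\le uL_k(ut_k).$$

Put $n=\lfloor ut_k\rfloor$. Then $n\to\infty$, and $n\le2^k$ eventually by (4.4). Concavity and monotonicity give $L_k(n)\sim L_k(ut_k)$. Hence $\liminf\Lambda_n\ge1/u$ along these $n$. Apply (4.2b).

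Claim (c). For $k=\lceil2\log_2n\rceil$, we have $a_k+H_k(n)=O(\log n)$. So $\Lambda_n\to\infty$ by (3.2b), and (4.2b) applies to the whole sequence. ∎

## 5. The proof of Theorem (1.6)

In both cases the weights satisfy the conditions of (4.2a). It is therefore enough to find the upper and lower limits of $\Lambda_n$.

*The numerator.* Put $L(t)=\inf_{j\ge0}[t\Delta_j+R_j(t)]$. Since $R_j$ increases with $j$,

$$L(t)-t\Delta_k\le L_k(t)\le L(t). \tag{5.1}$$

As $p-q\to0$, we have $K(p,q)\sim(p-q)^2/[2q(1-q)]$, uniformly for $q\in[\beta,1-\beta]$. The variance of $f$ over a cell of $C_j$ is $4^{-j}[f'^2/12+o(1)]$, uniformly over the cells. Hence $\Delta_j\sim A4^{-j}$. In particular, $n\Delta_k\to0$ uniformly for $2^k\ge n$, and

$$\Lambda_n\sim L(n)/G(n),\qquad\text{where } G(n)=\inf_{k:\,2^k\ge n}[a_k+H_k(n)].$$

Because the theories are indexed by integers, two periodic functions enter:

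$$\Phi_1(y)=\min_{j\in\mathbb Z}\big[4^{-(j-y)}+2^{j-y}\big],\qquad\Phi_2(z)=\min_{k\in\mathbb Z}\big[2^{-(k-z)}+2^{(k-z)/5}\big].$$

Both are continuous with period 1. The minimum of each is found by letting the index vary over the reals. By convexity, the maximum occurs where two consecutive indices tie. Thus

$$\min\Phi_1=(27/4)^{1/3},\qquad\max\Phi_1=(343/36)^{1/3},$$

$$\min\Phi_2=6\cdot5^{-5/6},\qquad\max\Phi_2=(2^{6/5}-1)(2^{6/5}-2)^{-1/6}.$$

Write $\sigma=\frac13\log n$. Taking $2^j$ near $n^{1/3}$ shows that $L(n)\le n^{1/3+o(1)}$. By (3.1) and $\Delta_j\sim A4^{-j}$, any minimizing $j$ must then satisfy $2^j=n^{1/3+o(1)}$. For such $j$,

$$n\Delta_j+R_j(n)\sim An4^{-j}+\sigma2^j .$$

The minimizer of the right side lies in the same range. Therefore

$$L(n)\sim(An\sigma^2)^{1/3}\,\Phi_1(y_n),\qquad y_n=\tfrac13\log_2(An/\sigma). \tag{5.2}$$

*Case* (i). Taking $2^k$ near $n^{5/3}$ shows that $G(n)\le n^{1/3+o(1)}$. Any minimizing $k$ must then satisfy $k\sim\frac53\log_2n=5\sigma/\log2$. Put $v=\tau(5\sigma/\log2)^{4/5}$. For such $k$,

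$$a_k+H_k(n)\sim v2^{k/5}+\kappa n^22^{-k}.$$

As before,

$$G(n)\sim(\kappa n^2v^5)^{1/6}\,\Phi_2(z_n),\qquad z_n=\tfrac56\log_2(\kappa n^2/v).$$

The powers of $n$ and $\sigma$ cancel in the ratio, leaving

$$\Lambda_n^6\sim\frac{A^2(\log2)^4}{5^4\kappa\,\tau^5}\Big(\frac{\Phi_1(y_n)}{\Phi_2(z_n)}\Big)^6 .$$

The sequence $y_n$ tends to infinity, in steps that tend to 0. The same is true of $z_n-5y_n$, which equals $\log_2\sigma$ plus a constant. The latter changes by $o(1)$ while $y_n$ crosses a unit interval. So every point of the torus is a limit point of $(y_n,z_n-5y_n)$ modulo 1, and hence of $(y_n,z_n)$ modulo 1.

Consequently, the upper limit of $\Phi_1(y_n)/\Phi_2(z_n)$ is $\max\Phi_1/\min\Phi_2$, whose sixth power is $5^57^6/6^{10}$. The lower limit is $\min\Phi_1/\max\Phi_2$. This gives

$$\limsup\Lambda_n=(\tau_2/\tau)^{5/6},\qquad\liminf\Lambda_n=(\vartheta\tau_2/\tau)^{5/6},$$

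where

$$\vartheta=\Big(\frac{\min\Phi_1\,\min\Phi_2}{\max\Phi_1\,\max\Phi_2}\Big)^{6/5}. \tag{5.3}$$

*Case* (ii). Taking $k$ near $n^{1/3}$ shows that $G(n)\le n^{1/3+o(1)}$. Any minimizing $k$ must then satisfy $k=n^{1/3+o(1)}$. For such $k$, we have $\log k\sim\sigma$ and $n^2/2^k\to0$. The restriction to integers is now negligible, so

$$G(n)\sim\min_{x>0}\,[ax+\tau n\sigma^2/x^2]=(a^2\tau n\sigma^2)^{1/3}(27/4)^{1/3}.$$

By (5.2),

$$\liminf\Lambda_n^3=\frac A{a^2\tau}=\frac{\tau_1}\tau,\qquad\limsup\Lambda_n^3=\frac{343}{243}\cdot\frac A{a^2\tau}=\frac{\tau_2}\tau .$$

In either case, the three conclusions follow from (4.2). ∎

**(5.4) Remark.** *If $\Delta_j\asymp2^{-2\alpha j}$ with $\alpha>0$, then $\Psi_k\asymp(2^kk^{4\alpha})^{1/(4\alpha+1)}$.*

*Proof.* Balancing $t2^{-2\alpha j}$ against $2^j\log t$ gives $L(t)\asymp[t(\log t)^{2\alpha}]^{1/(2\alpha+1)}$ for $t\ge2$. This matches $t^2/2^k$ when $t$ has order

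$$T=(2^{(2\alpha+1)k}k^{2\alpha})^{1/(4\alpha+1)} .$$

By (5.1), $\Psi_k\le CT^2/2^k$. For the reverse inequality, take $t$ to be a small fixed multiple of $T$. Then $t\le2^k$ for large $k$, so $t\Delta_k\le Ct^{1-2\alpha}=o(L(t))$, and (5.1) applies again. ∎

Smooth functions have $\alpha=1$. A single jump at $1/3$ gives $\alpha=1/2$, because that point divides every cell containing it in the ratio $1:2$.

## 6. The proofs of Theorems (1.7) and (1.8)

Let $\chi_k$ take the values $+1$ and $-1$ alternately on the cells of $C_k$, for $k\ge1$.

*Proof of Theorem* (1.7). Claim (a). Fix $r$, and take $M$ from (3.8b). For large $n$, the theories with $2^k>n/M$ have total weight at most $e^{-cn}$, for some $c>0$. Each $\varrho_{k,n}/\ell_n(f)$ has mean 1. By Markov's inequality, Borel–Cantelli and (3.8a), their posterior probability tends to 0 a.s. Now use (3.8b).

Claim (b). Put $\alpha_i=2^{-i-2}$ for $i\ge1$. Choose $k_1<k_2<\cdots$ with

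$$k_i\ge4i+6\quad\text{and}\quad a_{k_i}\le\alpha_i^62^{k_i}.$$

Let $T_k$ vanish at the endpoints of the cells of $C_k$, agree with $\chi_k$ at their midpoints, and be linear in between. Define

$$g=\tfrac12+\sum_i\alpha_iT_{k_i}.$$

This function is continuous, with values in $[1/4,3/4]$.

We have $\int T_k\chi_k=1/2$. If $l\ne k$, then $\int T_l\chi_k=0$: translation modulo 1 by half the longer period reverses the sign of one factor and preserves the other. For $k=k_i$, it follows that $\|g_k-g_{k-1}\|\ge\int g\chi_k=\alpha_i/2$. So $g$ is not dyadic. With $f=g$,

$$\Delta_j-\Delta_k\ge\alpha_i^2/2\qquad\text{for all }j<k .$$

Put $n_i=\alpha_i^32^{k_i}$. These are integers tending to infinity, with $n_i\le2^{k_i}$. By (1.3) and (3.1), for $k=k_i$,

$$L_k(n_i)\ge\tfrac12\alpha_i^2n_i=\tfrac12\alpha_i^52^k,\qquad\text{while}\qquad a_k+H_k(n_i)\le(1+\kappa_k)\alpha_i^62^k .$$

Hence $\Lambda_{n_i}\to\infty$, and (4.2b) applies.

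Claim (c). Choose $j(k)\le k$ tending to infinity so slowly that $k2^{j(k)}=o(a_k)$. Let $f=g=\frac12+\sum_i\alpha_i\chi_i$, where now the $\alpha_i$ are any positive numbers with sum at most $1/4$. Then $g$ is not dyadic, and $\Delta_j\le C\sum_{i>j}\alpha_i^2$.

Each integer equals $j(k)$ for only finitely many $k$. So the $\alpha_i$ can be chosen to decrease fast enough that $\Delta_{j(k)}\le2^{-k}$ for all $k$. By (4.4), for large $k$,

$$\Psi_k\le L_k(2^k)\le1+2^{j(k)-1}\log(1+2^k)=o(a_k).$$

Apply (1.5a). ∎

*Proof of Theorem* (1.8). Put $k=\lceil2\log_2n\rceil$ and $x=L_k(n)$. Let $U=U(f,r_n)$, where $r_n=n^{-1/2}$ in case (a) and $r_n=n^{-1/3}$ in case (b). A superscript $g$ marks quantities computed from $\pi^g$.

For $g\in U$, we have $e_k^g\le C\|f_k-g_k\|^2\le Cr_n^2$. Therefore

$$D_n=a_k+\log\frac2{\nu(U)}+\sup_{g\in U}H_k^g(n)$$

is $O(\log n)$ in case (a), and $O(n^{1/3})$ in case (b). In both cases $D_n=o(x)$: use (3.2b) for (a), and (5.1)–(5.2) for (b).

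The constants in (3.6a) do not depend on $g$. Apply that bound with $\varepsilon=1/4$, integrate over $U$, and use Markov's inequality. For large $n$, outside an event of probability $12\sqrt n\,e^{-cx}$,

$$\nu\{g\in U:\ Y_k^g\ge-H_k^g(n)-x/4\}\ge\nu(U)/2 .$$

The exceptional probabilities are summable by (3.2b). So almost surely, for large $n$,

$$\int\ell_n\,d\pi\ \ge\ w_k\int_U\varrho^g_{k,n}\,\nu(dg)\ \ge\ \ell_n(f_k)\exp(-D_n-x/4).$$

Now apply (4.3) with $\varepsilon=1/4$, recalling that $\bar Y_j$ does not depend on $g$. Almost surely, for large $n$, for all $j$ in the low zone and all $g$,

$$\varrho^g_{j,n}\le\ell_n(f_k)\exp(-3x/4).$$

The posterior probability of the low zone is thus at most $\exp(D_n-x/2)$, which tends to 0. Given $g$ and any theory outside the low zone, (3.7) applies, with a radius that does not depend on $g$. ∎

**(6.1) Example.** Fix $\beta\in(0,1/2)$. For positive integers $l$ and $i$, consider the functions from $[0,1]$ to $[\beta,1-\beta]$ with Lipschitz constant at most $l$. By Kolmogorov and Tikhomirov [7], this class contains a $2^{-i}$-net in the supremum norm with at most $\exp(c_l2^i)$ points, where $c_l$ does not depend on $i$. Let $\nu_{li}$ be uniform on such a net, and put

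$$\nu=\sum_{l,i}2^{-l-i}\nu_{li}.$$

Every Lipschitz $f$ with values in $[\beta,1-\beta]$ then satisfies $-\log\nu\{U(f,r)\}=O(1/r)$. Take $w_k=2^{-k-1}$, and use the exponential densities of Section 1. By (1.8b), this one prior fails at every smooth $f$ with values in $[\beta,1-\beta]$.
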